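# Sparsity Matroids Beyond the Range $l<2k$

Claude

*Autonomous unpublished manuscript*

## Abstract

For $l<2k$, the $(k,l)$-sparse graphs are the independent sets of a matroid, and the Pebble Game algorithms rest on this fact. It fails at $l=2k$. We show that a canonical matroid nevertheless exists on simple graphs whenever $2k\le l\le\frac{5}{72}(2k+1)^2$, and also when $l=2k$ and $k\ge 6$. For these parameters, among all matroids whose cliques have the ranks prescribed by the count, there is one in which every edge set has the largest possible rank. We give a formula for its rank function. The proof is purely combinatorial.

For the same parameters, we deduce that every $2lt$-connected graph contains $t$ edge-disjoint spanning tight subgraphs, and that the bound $2lt$ is sharp. We also show that the greedy algorithm never underestimates the rank and overestimates it only slightly. An exact polynomial-time algorithm for the rank remains open.

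## 1 Introduction

Following Matúz [1], a graph is called $(j,k,l)$-sparse if each set $X$ of at least $j$ vertices induces at most $\max\{0,k|X|-l\}$ edges. The threshold $j$ makes the count meaningful when $l\ge 2k$. For example, $(3,3,6)$-sparsity is Maxwell's necessary condition for independence in three-dimensional rigidity. The price is that the sparse graphs no longer form a matroid in general, so rank, closure and the packing theorems are lost. This paper recovers them for values of $l$ that grow quadratically with $k$.

#### Historical overview

Count matroids go back to Loréa [2]. They contain the unions of graphic matroids and the rigidity matroid of the plane. Their theory, including the Pebble Game [3] and the rank formula of Lovász and Yemini [4], comes from the submodular function $E\mapsto k|V(E)|-l$. This function is positive on a single edge only if $l<2k$.

Beyond this range, attention has centered on the pair $(3,6)$. Graver [5] conjectured that generic rigidity gives the unique maximal abstract 3-rigidity matroid. Clinch, Jackson and Tanigawa [6, 7] proved that a unique maximal one exists, identified it as the $C_2^1$-cofactor matroid, and found its rank function. Recent preprints prove Graver's conjecture [8] and compute the rank in deterministic polynomial time [9].

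#### Previous work

The closest result to ours is the rank formula of [7]. There, submodularity comes from a linear representation, and the authors name the lack of a construction based on the count itself as a major difficulty. We know of no published result of this kind for any other pair with $l\ge 2k$. In general, prescribing the small dependencies of a matroid does not lead to a unique maximal matroid [10].

On the algorithmic side, an inclusion-wise maximal $(3,k,2k)$-sparse subgraph can be extracted in $O(nm)$ time for fixed $k$ [1, 11], and fast recognition algorithms exist for $l<3k$ [12]. Cheng and Sitharam [13] proved that every maximal $(3,3,6)$-sparse subgraph bounds the three-dimensional rigidity rank from above; see also [14].

#### Our results

We construct the unique maximal matroid belonging to the count $(k,l)$ and determine its rank function (Theorem 1.4). The theorem covers

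- $2k\le l\le\frac{5}{72}(2k+1)^2$,
- $l=2k$ with $k\ge6$, and
- $2k\le l\le 3k-3$ with $k\ge7$.

For large $k$, the first item is about five ninths of the interval between $2k$ and Maxwell's value $\binom{k+1}{2}$. Our proof does not reach Maxwell's value itself, nor $l=2k$ with $k\le 5$.

The form of the rank formula, and the argument that it bounds the rank in every competing matroid, follow [7]. The new part is a direct proof of submodularity. We factor the number of surplus edges of a clique into two linear terms, uncross families of cliques according to the first factor, and use the second factor to pay for the errors.

As consequences, we describe the rank of a flat by its cliques, prove a sharp packing theorem for tight subgraphs, and bound the error of the greedy algorithm.

The remainder of this section gives the definitions and the main theorem. Section 2 contains the uncrossing argument, and Section 3 builds the matroid. Section 4 returns to sparse graphs, and Section 5 lists open questions.

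### 1.1 Definitions

All graphs are simple. For $X\subseteq V$, let $K(X)$ be the edge set of the complete graph on $X$. Throughout, $k$ and $l$ are positive integers with $2k\le l\le\binom{k+1}{2}$. Put

$$\nu(X)=\binom{|X|}{2}-(k|X|-l)=\tfrac12(|X|-\alpha)(|X|-\beta),$$

where the real numbers $\alpha<\beta$ are defined by $\alpha+\beta=2k+1$ and $\alpha\beta=2l$. This quadratic is positive at $2$ and non-positive at $k$ and $k+1$, so
$$2<\alpha\le k<k+1\le\beta.$$
We also write $u(X)=|X|-\alpha$.

**Definition 1.1.** Let $j=\lceil\alpha\rceil$. A graph is **sparse** if it is $(j,k,l)$-sparse, and **tight** if it is sparse and has $k|V|-l$ edges. A vertex set $X$ is **large** if $|X|>\beta$.

Here $j$ is the smallest size of a clique that satisfies the count; for $l=2k$ we have $j=3$. Among sets of size at least $j$, only large ones can violate the count. Hence $E$ is sparse if and only if $|K(X)\setminus E|\ge\nu(X)$ for every large $X$.

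Families of vertex sets are indexed, so a set may occur more than once. For a family $\mathcal X$, we write $\nu(\mathcal X)$ and $u(\mathcal X)$ for the sums over its members, and $K(\mathcal X)=\bigcup_{X\in\mathcal X}K(X)$. The members containing a vertex $v$ form the subfamily $\mathcal X_v$. The **surplus** of a non-empty family is

$$\sigma(\mathcal X)=u(\mathcal X)-u\big(\textstyle\bigcup\mathcal X\big)=\displaystyle\sum_{v}(|\mathcal X_v|-1)^+-\alpha(|\mathcal X|-1).\tag{1}$$

**Definition 1.2.** A family is **loose** if each member has more than $\alpha$ vertices and each subfamily with at least two members has negative surplus.

The empty family is loose. Two members of a loose family share fewer than $\alpha$ vertices, that is, at most $j-1$.

### 1.2 Problem statement

**Definition 1.3.** A matroid on $K(V)$ is a **$(k,l)$-matroid** if $K(X)$ has rank $\min\{\binom{|X|}{2},k|X|-l\}$ for every $X\subseteq V$ with $|X|\ge j$.

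Every independent set of a $(k,l)$-matroid is sparse. We ask whether one $(k,l)$-matroid contains the independent sets of all the others. For $E\subseteq K(V)$, define

$$\operatorname{val}_E(\mathcal X)=|E\cup K(\mathcal X)|-\nu(\mathcal X),\qquad r(E)=\min\{\operatorname{val}_E(\mathcal X):\mathcal X\text{ is loose}\}.$$

A loose family attaining the minimum is **optimal** for $E$.

**Theorem 1.4 (Sparsity matroid).** *Assume that*
$$\beta\ge\lceil3\alpha\rceil+2\lceil\alpha\rceil-3.\tag{$\star$}$$
*Then $r$ is the rank function of a $(k,l)$-matroid $M_{k,l}$ on $K(V)$. The rank function $r'$ of every $(k,l)$-matroid on $K(V)$ satisfies $r'\le r$.*

Thus $E$ is independent in $M_{k,l}$ if and only if $|K(\mathcal X)\setminus E|\ge\nu(\mathcal X)$ for every loose family $\mathcal X$. Sparsity is the same condition for families with one member.

Condition $(\star)$ holds in the three cases listed above.

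- The inequality $l\le\frac5{72}(2k+1)^2$ is equivalent to $\beta\ge5\alpha$, which implies $(\star)$.
- If $l=2k$ and $k\ge6$, then $\alpha<7/3$. The right-hand side of $(\star)$ is $10$, and $\beta>10$.
- If $l\le3k-3$ and $k\ge7$, then $\alpha\le3$. The right-hand side is at most $12$, and $\beta\ge12$.

Note also that $(\star)$ implies $\beta\ge2\alpha$.

For an example, let $l=2k$. Glue two copies of $K_{2k-1}$ along an edge, and delete this edge. The resulting edge set $E$ is sparse. The two vertex sets form a loose family, and each has $\nu=1$, so $r(E)\le|E|-1$. This is the analogue of the double banana.

### 1.3 Properties of loose families

The next three lemmas do not use $(\star)$.

**Lemma 1.5.** *Let $\mathcal X$ be loose. If each $X\in\mathcal X$ is replaced by a loose, possibly empty, family of subsets of $X$, then the resulting family is loose.*

**Proof.** Take a subfamily $\mathcal A$ of the new family with at least two members. Group its members into non-empty classes $\mathcal A_1,\dots,\mathcal A_q$ according to the member of $\mathcal X$ that they replace, and let $R_i=\bigcup\mathcal A_i$. Then
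$$\sigma(\mathcal A)=\sum_i\sigma(\mathcal A_i)+\sigma(\{R_1,\dots,R_q\}).$$
By (1), shrinking the members of a family does not increase its surplus. Hence every term is non-positive. Either $q\ge2$ or $|\mathcal A_1|\ge2$, so some term is negative. $\square$

**Lemma 1.6.**

1. *In a non-empty loose family, some member has fewer than $2\alpha$ vertices that lie in other members.*
2. *The disjoint union of two loose families can be ordered so that each member has fewer than $3\alpha$ vertices that lie in at least two earlier members.*

**Proof.** Consider a loose family with $q\ge1$ members, and let $m_v$ be the number of members containing $v$. By (1), $\sum_v(m_v-1)^+<\alpha q$. Therefore $\sum_{v:\,m_v\ge2}m_v<2\alpha q$, which gives the first claim.

For the union of two loose families with $q\ge1$ members in total, adding the two estimates gives $\sum_v(m_v-2)^+<\alpha q$. Hence $\sum_{v:\,m_v\ge3}m_v<3\alpha q$, so some member has fewer than $3\alpha$ vertices with $m_v\ge3$. Put this member last and order the others by induction. $\square$

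**Lemma 1.7.** *Every edge set $E$ has an optimal family consisting of large subsets of $V(E)$, the set of endpoints of $E$.*

**Proof.** Choose an optimal family $\mathcal X$ with $\sum_{X\in\mathcal X}|X|$ minimum. A member that is not large has $\nu\le0$ and could be dropped, so all members are large.

Suppose that $v\notin V(E)$ lies in some member, and let $N=\bigcup\mathcal X_v$. Delete $v$ from all members. They still have more than $\beta-1\ge\alpha$ vertices, so the family remains loose by Lemma 1.5. The term $|E\cup K(\mathcal X)|$ drops by $|N|-1$, while $\nu(\mathcal X)$ drops by
$$\sum_{X\in\mathcal X_v}(|X|-1-k)\le u(\mathcal X_v)\le u(N)\le|N|-1.$$
Thus the value does not increase, which contradicts the choice of $\mathcal X$. $\square$

## 2 Uncrossing loose families

In this section, we replace two loose families by a coarser and a finer one without increasing the total value.

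### 2.1 An auxiliary submodular function

For a family $\mathcal S$ of sets with more than $\alpha$ vertices each, let

$$\varrho(\mathcal S)=\min\Big\{\sum_i u\big(\textstyle\bigcup\mathcal P_i\big):\ \mathcal P_1,\mathcal P_2,\dots\text{ is a partition of }\mathcal S\text{ into non-empty parts}\Big\},$$

with $\varrho(\emptyset)=0$. We use the Dilworth truncation theorem [15, Chapter 48]: if $f$ is a real-valued submodular set function, then the minimum of $\sum_i f(\mathcal P_i)$ over the partitions of a set into non-empty parts is again submodular. It shows that $\varrho$ is submodular on the subfamilies of any fixed family. For integral $\alpha$, counts of this kind occur in Whiteley's work on scene analysis [16].

The following properties are immediate from the definition.

- **(R1)** If $\mathcal S$ is loose, then $\varrho(\mathcal S)=u(\mathcal S)$.
- **(R2)** If $I$ is contained in a member of $\mathcal S$, then $\varrho(\mathcal S+I)=\varrho(\mathcal S)$.
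- **(R3)** We have $\varrho(\mathcal S+I)\le\varrho(\mathcal S)+u(I)$, and $\varrho(\mathcal S)\le u(\bigcup\mathcal S)$ for $\mathcal S\ne\emptyset$.

### 2.2 Global and local surplus

Let $\mathcal P$ be a non-empty family with union $Z$, and let $\mathcal I$ be a family of subsets of $Z$. Define the **global surplus** $s$ and the **local surplus** $s_v$ at $v\in Z$ by

$$s=u(\mathcal P)-u(\mathcal I)-u(Z),\qquad s_v=u(\mathcal P_v)-u(\mathcal I_v)-u\big(\textstyle\bigcup\mathcal P_v\big).$$

The next identity translates edge counts into these quantities.

**Lemma 2.1.**
$$\beta s-\sum_{v\in Z}s_v=2\Big(\nu(Z)+\nu(\mathcal I)-\nu(\mathcal P)-|K(Z)\setminus K(\mathcal P)|\Big).$$

**Proof.** The number of edges of $K(Z)\setminus K(\mathcal P)$ at $v$ is $u(Z)-u(\bigcup\mathcal P_v)$. Therefore
$$\sum_{v\in Z}s_v=\sum_{S\in\mathcal P}|S|u(S)-\sum_{I\in\mathcal I}|I|u(I)-|Z|u(Z)+2|K(Z)\setminus K(\mathcal P)|.$$
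Subtract this from $\beta s$ and use $2\nu(S)=(|S|-\beta)u(S)$. $\square$

Given loose families $\mathcal X$ and $\mathcal Y$, a **child** is a set $X\cap Y$ with $X\in\mathcal X$, $Y\in\mathcal Y$ and $|X\cap Y|>\alpha$. Its **parents** are $X$ and $Y$. The children of a fixed $X$ arise by shrinking members of $\mathcal Y$, so they form a loose family by Lemma 1.5. A second application of the lemma shows that replacing any members of $\mathcal X$ by their children gives a loose family. The same holds for $\mathcal Y$. In particular, the family of all children is loose.

The following lemma is the core of the paper.

**Lemma 2.2.** *Let $\mathcal X$ and $\mathcal Y$ be loose, let $\mathcal P\ne\emptyset$ be their disjoint union, and let $\mathcal I$ be the family of children. Suppose that $\varrho(\mathcal P)=u(Z)$, where $Z=\bigcup\mathcal P$. Then $s\ge0$ and*
$$\sum_{v\in Z}s_v\le\big(\lceil3\alpha\rceil+2\lceil\alpha\rceil-3\big)\,s.$$

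**Proof.** Give each child $I$ the weight $w(I)=u(I)$. Give each $S\in\mathcal P$ the weight $w(S)=u(S)-\sum u(I)$, where the sum is over the children of $S$. On the subfamilies of the disjoint union $\mathcal P\cup\mathcal I$, put
$$\mu(\mathcal S)=w(\mathcal S)-\varrho(\mathcal S).$$
This function is supermodular: the increment caused by adding a member can only grow when the family receiving it is enlarged. By (R3), adding a child never decreases $\mu$.

*Step 1: values of $\mu$.* Let $\mathcal A\subseteq\mathcal X$. The members of $\mathcal A$ together with the children of $\mathcal X\setminus\mathcal A$ form a loose family $\mathcal L$. We have $w(\mathcal I\cup\mathcal A)=u(\mathcal L)$, and $\varrho(\mathcal I\cup\mathcal A)=u(\mathcal L)$ by (R1) and (R2). By symmetry,
$$\mu(\mathcal I\cup\mathcal A)=0\qquad\text{if }\mathcal A\subseteq\mathcal X\text{ or }\mathcal A\subseteq\mathcal Y.\tag{2}$$
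Each child has two parents, so (R2) and the assumption on $\varrho(\mathcal P)$ give
$$\mu(\mathcal I\cup\mathcal P)=u(\mathcal P)-u(\mathcal I)-\varrho(\mathcal P)=s.\tag{3}$$

Let $\mathcal J(v)$ be the family of children with at least one parent containing $v$. A child contains $v$ exactly when both of its parents do, so $w(\mathcal P_v\cup\mathcal J(v))=u(\mathcal P_v)-u(\mathcal I_v)$. By (R2) and (R3),
$$s_v\le\mu(\mathcal P_v\cup\mathcal J(v)).\tag{4}$$

*Step 2: removing all but two members at each vertex.* Order $\mathcal P$ as $S_1,\dots,S_q$ according to Lemma 1.6, and let
$$\delta_i=\mu(\mathcal I\cup\{S_1,\dots,S_i\})-\mu(\mathcal I\cup\{S_1,\dots,S_{i-1}\}).$$
Supermodularity and (2) give $\delta_i\ge\mu(\mathcal I+S_i)-\mu(\mathcal I)=0$. By (2) and (3), $\sum_i\delta_i=s$. In particular, $s\ge0$.

Let $\mathcal F(v)$ consist of the first two members of $\mathcal P_v$, or of its only member. Add the other members of $\mathcal P_v$ to $\mathcal F(v)\cup\mathcal J(v)$ in order. When $S_i$ is added, the current family is contained in $\mathcal I\cup\{S_1,\dots,S_{i-1}\}$, so the increment is at most $\delta_i$. By the choice of the order, each $S_i$ is added for at most $\lceil3\alpha\rceil-1$ vertices $v$. Hence (4) yields
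$$\sum_{v\in Z}s_v\le(\lceil3\alpha\rceil-1)s+\sum_{v\in Z}\mu(\mathcal F(v)\cup\mathcal J(v)).\tag{5}$$

*Step 3: the remaining pairs.* If $\mathcal F(v)\subseteq\mathcal X$ or $\mathcal F(v)\subseteq\mathcal Y$, then the term of $v$ in the last sum is at most $\mu(\mathcal F(v)\cup\mathcal I)=0$.

Now fix $X\in\mathcal X$ and $Y\in\mathcal Y$, and consider the vertices $v$ with $\mathcal F(v)=\{X,Y\}$. Let $\mathcal C$ be the family of children of $X$ or $Y$, so that $\mathcal C\subseteq\mathcal J(v)$. Both $w$ and $\varrho$ take the value
$$u(X)+u(Y)-(|X\cap Y|-\alpha)^+$$
on $\{X,Y\}\cup\mathcal C$. Thus $\mu(\{X,Y\}\cup\mathcal C)=0$.

Add the members of $\mathcal I\setminus\mathcal C$ to this family in a fixed order, and let $\varepsilon_I\ge0$ be the increment caused by $I$. These increments sum to $\mu(\mathcal I+X+Y)$, and supermodularity gives
$$\mu(\{X,Y\}\cup\mathcal J(v))\le\sum_{I\in\mathcal J(v)\setminus\mathcal C}\varepsilon_I.$$
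A child $I\notin\mathcal C$ has parents $X'\ne X$ and $Y'\ne Y$. For $v\in X\cap Y$, it belongs to $\mathcal J(v)$ only if $v\in X\cap X'$ or $v\in Y\cap Y'$. There are at most $2(j-1)$ such vertices. Summing over all pairs, we obtain
$$\sum_{v\in Z}\mu(\mathcal F(v)\cup\mathcal J(v))\le2(j-1)\sum_{X\in\mathcal X}\sum_{Y\in\mathcal Y}\mu(\mathcal I+X+Y).\tag{6}$$

Finally, a supermodular function that vanishes on the empty set is superadditive. Since $\mu(\mathcal I+X)=\mu(\mathcal I\cup\mathcal Y)=0$ by (2), we get
$$\sum_X\sum_Y\mu(\mathcal I+X+Y)\le\sum_X\mu((\mathcal I\cup\mathcal Y)+X)\le\mu(\mathcal I\cup\mathcal P)=s.$$
Together with (5), (6) and $j=\lceil\alpha\rceil$, this proves the lemma. $\square$

### 2.3 The uncrossing theorem

**Theorem 2.3.** *Assume $(\star)$. Let $\mathcal X$ and $\mathcal Y$ be loose, and let $\mathcal I$ be the family of their children. There is a loose family $\mathcal U$ such that every member of $\mathcal X$ and $\mathcal Y$ lies in a member of $\mathcal U$, and*
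$$\operatorname{val}_{A\cup B}(\mathcal U)+\operatorname{val}_{A\cap B}(\mathcal I)\le\operatorname{val}_A(\mathcal X)+\operatorname{val}_B(\mathcal Y)$$
*for all $A,B\subseteq K(V)$. Each member of $\mathcal U$ is a union of members of $\mathcal X$ and $\mathcal Y$.*

**Proof.** Among the partitions attaining $\varrho$ on the disjoint union of $\mathcal X$ and $\mathcal Y$, choose one with the fewest parts. Let $\mathcal U$ consist of the unions of its parts. If two or more members of $\mathcal U$ formed a subfamily of non-negative surplus, their parts could be merged without increasing the sum. Hence $\mathcal U$ is loose.

Two members of $\mathcal U$ share fewer than $\alpha$ vertices, so the parents of each child lie in the same part. Let $\mathcal P$ be a part, let $Z$ be its union, and let $\mathcal I^{\mathcal P}$ be the family of its children. The partition is optimal, so $\varrho(\mathcal P)=u(Z)$. By Lemma 2.2 and $(\star)$, we have $\sum_{v\in Z}s_v\le\beta s$. Lemma 2.1 turns this into
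$$|K(Z)\setminus K(\mathcal P)|\le\nu(Z)+\nu(\mathcal I^{\mathcal P})-\nu(\mathcal P).$$
Summing over the parts gives
$$|K(\mathcal U)\setminus(K(\mathcal X)\cup K(\mathcal Y))|\le\nu(\mathcal U)+\nu(\mathcal I)-\nu(\mathcal X)-\nu(\mathcal Y).$$

Put $A'=A\cup K(\mathcal X)$ and $B'=B\cup K(\mathcal Y)$. The last inequality shows that
$$\operatorname{val}_{A\cup B}(\mathcal U)\le|A'\cup B'|+\nu(\mathcal I)-\nu(\mathcal X)-\nu(\mathcal Y).$$
Since $K(\mathcal I)\subseteq A'\cap B'$, we also have
$$\operatorname{val}_{A\cap B}(\mathcal I)\le|A'\cap B'|-\nu(\mathcal I).$$
Adding the two inequalities completes the proof. $\square$

## 3 The sparsity matroid

**Proof of Theorem 1.4.** We first check the rank axioms. By definition, $r$ is integer-valued and $r(E)\le r(E+e)\le r(E)+1$. Lemma 1.7 gives $r(\emptyset)=0$. Applying Theorem 2.3 to optimal families for $A$ and $B$ gives
$$r(A\cup B)+r(A\cap B)\le r(A)+r(B).$$
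Thus $r$ is the rank function of a matroid.

Next, we compute the ranks of cliques. By Lemma 1.7, $K(X)$ has an optimal family $\mathcal X$ of large subsets of $X$. If $X$ is not large, then $\mathcal X$ is empty and $r(K(X))=\binom{|X|}2$. If $X$ is large, then
$$\nu(\mathcal X)=\tfrac12\sum_{Y\in\mathcal X}(|Y|-\beta)u(Y)\le\tfrac12(|X|-\beta)u(\mathcal X)\le\nu(X),$$
because $u(\mathcal X)\le u(X)$ by looseness. So $\{X\}$ is optimal and $r(K(X))=k|X|-l$. Hence $M_{k,l}$ is a $(k,l)$-matroid.

It remains to prove maximality. Let $r'$ be the rank function of a $(k,l)$-matroid. We show by induction on $|\mathcal X|$ that
$$r'(K(\mathcal X))\le|K(\mathcal X)|-\nu(\mathcal X)\tag{7}$$
for every loose family $\mathcal X$ of large sets. The empty family is trivial.

By Lemma 1.6, some $X\in\mathcal X$ has fewer than $2\alpha\le\beta$ vertices in other members. Hence $H=K(X)\cap K(\mathcal X-X)$ lies in a clique on $\lfloor\beta\rfloor$ vertices of $X$. This clique is independent in every $(k,l)$-matroid, so $r'(H)=|H|$. Submodularity gives
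$$r'(K(\mathcal X))\le r'(K(\mathcal X-X))+|K(X)|-\nu(X)-|H|,$$
and (7) follows by induction.

Now let $\mathcal X$ be an optimal family of large sets for $E$. Then
$$r'(E)\le|E\setminus K(\mathcal X)|+r'(K(\mathcal X))\le\operatorname{val}_E(\mathcal X)=r(E).\qquad\square$$

For a flat, no minimization is needed: its maximal large cliques play the role of the components of the classical theory. This is the counterpart of the formula conjectured by Dress for three-dimensional rigidity and proved for the cofactor matroid in [7].

**Theorem 3.1.** *Assume $(\star)$, and let $F$ be a flat of $M_{k,l}$. The inclusion-wise maximal large cliques of $F$ form a loose family $\mathcal X$, and $r(F)=|F|-\nu(\mathcal X)$.*

**Proof.** If $\mathcal X$ is optimal for $F$, then $r(F\cup K(\mathcal X))\le\operatorname{val}_F(\mathcal X)=r(F)$. Since $F$ is a flat, all members of $\mathcal X$ are cliques of $F$.

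Start with an optimal family $\mathcal X$ of large sets, and let $Y$ be a large clique of $F$. The family $\{Y\}$ is optimal for $K(Y)$. Theorem 2.3 with $A=F$, $B=K(Y)$ and $\mathcal Y=\{Y\}$ gives
$$\operatorname{val}_F(\mathcal U)+\operatorname{val}_{K(Y)}(\mathcal I)\le r(F)+r(K(Y)).$$
Hence $\mathcal U$ is also an optimal family of large sets for $F$. Repeating this for all $Y$ yields an optimal family in which every large clique lies in a member. Its members are large cliques, and none contains another. Therefore they are exactly the maximal large cliques. $\square$

## 4 Consequences for sparse graphs

### 4.1 Packing tight subgraphs

Lovász and Yemini [4] proved that 6-connected graphs are rigid in the plane. Versions are known for count matroids with $l<2k$ and for the cofactor matroid [7, 17], and for rigidity in every dimension [18]. With the rank formula available, the averaging argument and the extremal example of [4] carry over to our range.

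**Theorem 4.1.** *Assume $(\star)$, and let $t$ be a positive integer. Every $2lt$-connected graph contains $t$ edge-disjoint spanning tight subgraphs. This is false for some $(2lt-1)$-connected graph.*

**Proof.** Let $G=(V,E)$ be $2lt$-connected. Since $\beta=2l/\alpha<l$, the set $V$ is large.

By the matroid union theorem [15, Chapter 42], the largest union of $t$ independent subsets of $E$ has size $\min_{A\subseteq E}\big(|E\setminus A|+t\,r(A)\big)$. Independent sets are sparse, so it suffices to show that this minimum is at least $t(k|V|-l)$. Taking an optimal family for $A$, we see that it is enough to prove
$$\Phi:=|E\setminus K(\mathcal X)|+t\big(|K(\mathcal X)|-\nu(\mathcal X)\big)\ge t(k|V|-l)\tag{8}$$
for every loose family $\mathcal X$ of large sets.

We use induction on $|V|$. We may assume $K(\mathcal X)\subseteq E$, since adding these edges preserves both $\Phi$ and the connectivity assumption. If $V\in\mathcal X$, then $\mathcal X=\{V\}$ and equality holds. Assume $V\notin\mathcal X$, and let $a(v)$ be the number of edges of $E\setminus K(\mathcal X)$ at $v$.

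Suppose first that some vertex $v$ has $\mathcal X_v=\{X\}$ and $a(v)=0$. Then $|X|>2lt$, so $X-v$ is large. The graph $G$ is not complete and the neighbors of $v$ form a clique, so $G-v$ is $2lt$-connected. Deleting $v$ keeps the family loose and decreases both sides of (8) by $tk$. Induction applies.

Suppose now that there is no such vertex. Let $d(v)$ be the degree of $v$ in $K(\mathcal X)$. Then $\Phi=\sum_v\varphi(v)$, where
$$\varphi(v)=\frac{a(v)}2+t\left(\frac{d(v)}2-\sum_{X\in\mathcal X_v}\Big(\frac{|X|-1}2-k+\frac l{|X|}\Big)\right).$$
We show that $\varphi(v)\ge tk$ for every $v$, which implies (8). Let $m=|\mathcal X_v|$.

- If $m=0$, then $\varphi(v)=a(v)/2\ge lt\ge tk$.
- If $\mathcal X_v=\{X\}$, then $a(v)\ge1$ and $a(v)+|X|-1\ge2lt$. Hence $a(v)|X|\ge2lt$, and $\varphi(v)=tk+a(v)/2-tl/|X|\ge tk$.
- If $m\ge2$, then looseness gives $d(v)\ge\sum_{X\in\mathcal X_v}(|X|-1)-(\alpha-1)(m-1)$. Also $l/|X|<\alpha/2$ for every large $X$. Since $\beta\ge2\alpha$,
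$$\frac{\varphi(v)}t\ge m\Big(k-\frac\alpha2\Big)-\frac{(\alpha-1)(m-1)}2=k-\frac\alpha2+(m-1)\frac{\beta-\alpha}2\ge k.$$

For sharpness, put $c=2lt-1$. Replace each vertex of $K_{c,c}$ by a clique on $c$ vertices, and attach its $c$ edges to distinct vertices of this clique. The resulting graph is $c$-connected and has $n=2c^2$ vertices. A union of $t$ sparse subgraphs has at most
$$2c\cdot t(kc-l)+c^2=tkn-c<t(kn-l)$$
edges. $\square$

### 4.2 The error of the Pebble Game

The greedy algorithm accepts an edge whenever the accepted edges remain sparse. For $l=2k$, this is the Pebble Game of [1, 11]. Its output depends on the order of the edges, but its size is always close to $r$. The lower bound below is the analogue of the theorem of Cheng and Sitharam [13]. Put
$$\theta=\frac{\alpha(\alpha-1)}{\beta(\beta-1)}.$$

**Theorem 4.2.** *If $B$ is an inclusion-wise maximal sparse subset of $E$, then*
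$$r(E)\le|B|\le\frac{r(E)}{1-\theta}.$$

**Proof.** Call a large set $X$ *full* if it induces exactly $k|X|-l$ edges of $B$, that is, $|K(X)\setminus B|=\nu(X)$. Let $\mathcal X$ be the family of maximal full sets. Two full sets with a large intersection have a full union, by the supermodularity of the number of induced edges. Hence two members of $\mathcal X$ share at most $\beta$ vertices.

We claim that $\mathcal X$ is loose. Otherwise, let $\mathcal P$ be a minimal subfamily with at least two members and non-negative surplus. Apply Lemma 2.1 with $\mathcal I=\emptyset$ and $Z=\bigcup\mathcal P$. We have $s_v=s\ge0$ at the at most $\beta$ vertices common to all members, and $s_v\le0$ elsewhere. Thus $|K(Z)\setminus K(\mathcal P)|+\nu(\mathcal P)\le\nu(Z)$, which gives $|K(Z)\setminus B|\le\nu(Z)$. So $Z$ is full, contrary to maximality.

Every edge of $E\setminus B$ is induced by a full set. Consequently,
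$$r(E)\le\operatorname{val}_E(\mathcal X)=|B|+|K(\mathcal X)\setminus B|-\nu(\mathcal X)\le|B|.$$

For the upper bound, let $\mathcal Y$ be an optimal family for $B$ consisting of $q$ large sets, and put $h=\sum_{Y\in\mathcal Y}|K(Y)|-|K(\mathcal Y)|$. Sparsity gives $|K(\mathcal Y)\setminus B|\ge\nu(\mathcal Y)-h$, so $|B|\le r(B)+h$. Since $k\beta-l=\beta(\beta-1)/2$, we also have
$$r(B)+h\ge\sum_{Y\in\mathcal Y}(k|Y|-l)\ge\frac{q\beta(\beta-1)}2.$$
Counting repeated edges at their endpoints and using looseness twice, we get
$$2h\le(\alpha-1)\sum_v(|\mathcal Y_v|-1)^+\le q\alpha(\alpha-1).$$
Therefore $h\le\theta(r(B)+h)$, and
$$|B|\le r(B)+h\le\frac{r(B)}{1-\theta}\le\frac{r(E)}{1-\theta}.\qquad\square$$

A largest sparse subgraph is also inclusion-wise maximal. Hence every edge order yields at least a $(1-\theta)$ fraction of the largest possible number of edges. We have $\theta<1/25$ when $\beta\ge5\alpha$, and $\theta=O(1/k^2)$ when $l=2k$.

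## 5 Open questions

The main question left is whether the rank in $M_{k,l}$ can be computed exactly in polynomial time. Theorem 4.2 gives only an approximation. The algorithm known for the pair $(3,6)$ is algebraic [9], and we do not know whether $M_{k,l}$ has a linear representation.

Condition $(\star)$ comes from the constant in Lemma 2.2, which we have no reason to believe is optimal. The rest of the proof of Theorem 1.4 needs only $\beta\ge2\alpha$. Lowering the constant to $2\alpha$ would therefore extend the theorem to $l\le(2k+1)^2/9$. This would include the pairs $(4,8)$ and $(5,10)$, the two cases of $l=2k$ that lie between the result of [7] and ours.

## References

[1] L. Matúz. Pebble Game algorithms and their implementations. OTDK paper, supervised by P. Madarasi, Eötvös Loránd University, 2023.

[2] M. Loréa. On matroidal families. *Discrete Mathematics* 28, 1979.

[3] A. Lee and I. Streinu. Pebble game algorithms and sparse graphs. *Discrete Mathematics* 308, 2008.

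[4] L. Lovász and Y. Yemini. On generic rigidity in the plane. *SIAM Journal on Algebraic and Discrete Methods* 3, 1982.

[5] J. E. Graver. Rigidity matroids. *SIAM Journal on Discrete Mathematics* 4, 1991.

[6] K. Clinch, B. Jackson, and S. Tanigawa. Abstract 3-rigidity and bivariate $C_2^1$-splines I: Whiteley's maximality conjecture. *Discrete Analysis*, 2022.

[7] K. Clinch, B. Jackson, and S. Tanigawa. Abstract 3-rigidity and bivariate $C_2^1$-splines II: Combinatorial characterization. *Discrete Analysis*, 2022. arXiv:1911.00207.

[8] A proof of Graver's maximality conjecture. arXiv:2612.32313, 2026.

[9] A deterministic polynomial time algorithm for generic rigidity in 3 dimensions. arXiv:2612.38174, 2026.

[10] B. Jackson and S. Tanigawa. Maximal matroids in weak order posets. *Journal of Combinatorial Theory, Series B* 165, 2024.

[11] P. Madarasi. Efficient algorithms and implementations for extracting maximum-size $(k,\ell)$-sparse subgraphs. arXiv:2511.16877, 2025.

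[12] B. Deák and P. Madarasi. Asymptotically faster algorithms for recognizing $(k,\ell)$-sparse graphs. arXiv:2604.13025, 2026.

[13] J. Cheng and M. Sitharam. Maxwell-independence: a new rank estimate for 3D rigidity matroids. arXiv:1010.4052, 2010.

[14] B. Jackson and H. Guler. A necessary condition for generic rigidity of bar-and-joint frameworks in $d$-space. arXiv:1104.4415.

[15] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry* 4, 1989.

[17] D. Garamvölgyi, T. Jordán, and Cs. Király. Count and cofactor matroids of highly connected graphs. arXiv:2209.06204, 2022.

[18] S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. *Journal of Combinatorial Theory, Series B*, 2025.
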